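# Arbitrary optimal dividend curves and an exponential lower bound for a two-dimensional insurance risk process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal dividends, up to the first ruin, for two branches that share each compound Poisson claim in fixed proportions. The problem is known to be one-dimensional in the symmetric case, where premiums are split in the same proportions. We show how far this reduction fails otherwise. For every absolutely continuous claim distribution there is an optimal strategy whose surplus, after an initial lump sum, is nondecreasing between claims. For the more profitable branch, starting from zero, we characterize the dividend flows that can be uniquely optimal before the first claim as the claim distribution, intensity and discount rate vary: monotonicity and a known half-plane constraint are the only restrictions. We then fix all parameters except the claim distribution, and count the strategies needed to contain an $\varepsilon$-optimal one at zero initial surplus for every distribution. This number is $O(1/\varepsilon)$ in the symmetric case and $\exp(\Theta(1/\varepsilon))$ in every other case.

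## 1 Introduction

In the dividend problem of De Finetti [7], an insurer with a compound Poisson surplus maximizes the expected discounted dividends paid before ruin. Gerber [8] proved that a band strategy is optimal, and Azcue and Muler [2] obtained this structure through viscosity solutions. A company that starts at zero never passes the lowest barrier of its band strategy. Whatever the claim distribution, its optimal behaviour is therefore described by one number.

Less is known for several portfolios. Albrecher, Azcue and Muler [1] considered two collaborating companies, and Azcue and Muler [3] gave a convergent numerical scheme in any dimension. For two branches that share claims proportionally, Czarna and Palmowski [5] evaluated particular strategies, and Strietzel and Heinrich [15] studied optimal dividends until simultaneous ruin.

The closest work is that of Azcue, Muler and Palmowski [4], who stop at the first ruin. Let $\mathcal M$ be the line on which both branches are ruined together. They proved that on one side of $\mathcal M$ the more profitable branch should pay down to $\mathcal M$ at once. In the symmetric case they reduced the whole problem to a one-dimensional one on $\mathcal M$. In the asymmetric case they left the existence and structure of an optimal strategy open. Their numerical solutions suggest that the surplus travels along a curve to a point where it waits for the next claim.

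In this paper we determine how much can be said about that curve.

- For every absolutely continuous claim distribution, there is an optimal strategy whose surplus, after an initial lump sum, moves monotonically between claims (Theorem 4.1).
- In the asymmetric case, take any sufficiently short monotone curve from the origin that the surplus can follow on the permitted side of $\mathcal M$, with the less profitable branch retaining its premium, and that ends with a segment of $\mathcal M$. For some claim distribution, this curve gives the unique optimal strategy (Theorem 4.5). This yields an exact description of the possible optimal flows of the more profitable branch before the first claim (Corollary 4.7).
- The complexity persists under approximation. At zero initial surplus, specifying an $\varepsilon$-optimal strategy takes $\Theta(1/\varepsilon)$ bits in the worst case under any asymmetry, against $O(\log(1/\varepsilon))$ bits in the symmetric case (Theorem 5.1).

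In all the distributions that we construct, the associated one-dimensional problems are solved by a single barrier. The less profitable branch also uses a barrier, and we do not classify its possible flows in general.

Several tools are borrowed. The reduction to deterministic control between jumps is standard for piecewise deterministic processes (Davis [6]). The lattice arguments follow Topkis [16], and monotonicity of optimal paths in scalar autonomous problems is classical (Hartl [11]). That single crossing makes monotone rules implementable is an idea from mechanism design (Guesnerie and Laffont [10]), used for optimal stopping by Kruse and Strack [14]. Here there is no transfer to choose: the instrument is the claim density, which also changes the value function. The counting in Section 5 is in the spirit of Kolmogorov and Tikhomirov [13].

Section 2 sets up the model. Section 3 reduces it to a problem on paths and proves supermodularity. Section 4 contains the structure theorem and its converse, Section 5 the bounds on approximation, and Section 6 three examples.

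## 2 Model

The uncontrolled surpluses are
$$X_i(t)=x_i+c_it-b_i\sum_{k=1}^{N_t}U_k,\qquad i=1,2,$$
where $c_i,b_i>0$ and $b_1+b_2=1$. The process $N$ is Poisson with intensity $\lambda>0$ and jump times $\tau_1<\tau_2<\cdots$, and we put $\tau_0=0$. The claims $U_k>0$ are i.i.d. and independent of $N$. Their distribution $G$ is always absolutely continuous.

A strategy $L=(L_1,L_2)$ is nondecreasing, left-continuous and predictable, starts at zero, and makes no payment that renders a surplus negative. The ruin time $\hat\tau$ is the first time that $X-L$ leaves $\mathbf R_+^2=[0,\infty)^2$. For a discount rate $q>0$,
$$V_L(x)=E_x\int_{[0,\hat\tau)}e^{-qt}\,d(L_1+L_2)(t),\qquad V=\sup_LV_L .$$

We use the coordinates $y_i=x_i/b_i$. The premium rates become $p_i=c_i/b_i$, and a claim $u$ subtracts $u\mathbf 1=(u,u)$. We label the branches so that $p_1\ge p_2$; the *symmetric case* is $p_1=p_2$. As in [4], let
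$$\mathcal M=\{y_1=y_2\},\qquad D^1=\{y_1>y_2\},\qquad D^2=\{y_1<y_2\}.$$
Write $|y|=b_1y_1+b_2y_2$ and
$$v(y)=V(b_1y_1,b_2y_2),\qquad F(y)=v(y)-|y|.$$
We define $v_L$ in the same way from $V_L$, and set $v=0$ outside $\mathbf R_+^2$. The following constants do not depend on $G$:
$$c=c_1+c_2,\quad \rho=q+\lambda,\quad r=\frac{p_1}{p_2},\quad K=\frac c\rho,\quad R=\frac{\lambda c}{q^2},\quad \bar v=R+\frac cq .$$
Let $\Omega=\{y\in\mathbf R_+^2:|y|\le R\}$. Order relations and the operations $\wedge,\vee$ are componentwise.

A *path from $y$* is a left-continuous function $\eta:(0,\infty)\to\mathbf R_+^2$ such that $\eta(0+)\le y$ and each $p_it-\eta_i(t)$ is nondecreasing. Let $\mathcal P(y)$ be the set of these paths, and let $Y_n$ be the surplus just after the $n$-th claim, before any payment, with $Y_0=y$.

Between jumps, a predictable process is a function of time and of the past claims (see [6]). A strategy thus amounts to a measurable choice of a path $\eta^n\in\mathcal P(Y_n)$, given the first $n$ claims and their times, with
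$$Y_{n+1}=\eta^n(\tau_{n+1}-\tau_n)-U_{n+1}\mathbf 1 .$$
In this form a strategy can be used under any $G$.

Two one-dimensional problems are considered in [4]. The *auxiliary problem* allows only strategies that keep the surplus on $\mathcal M$. The *merged problem* is De Finetti's problem with premium rate $c$ and claims $U_k$.

## 3 Properties of the optimal value function

We use the following published facts.

**Lemma 3.1** ([4, Sections 3 and 4.1]). *On $\mathbf R_+^2$, the function $F$ is continuous and nondecreasing, and:*

(a) $K\le F\le c/q$;

(b) *$v(y+he_i)\le e^{\rho h/p_i}v(y)$ for $h>0$ and each unit vector $e_i$;*

(c) *$F(y)=F(y_2\mathbf 1)$ if $y_1\ge y_2$;*

(d) $v(y)=\sup_LE\big[\int_{[0,\tau_1)}e^{-qt}d(L_1+L_2)+e^{-q\tau_1}v(Y_1)\big]$.

In particular, on $\Omega$ we have $K\le v\le\bar v$, and $v$ is Lipschitz in each coordinate with constant $\rho\bar v/p_2$. Define
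$$\Lambda(y)=c-\rho|y|+\lambda\int v(y-u\mathbf 1)\,dG(u),\qquad \Delta(s)=\Lambda(s,s),$$
$$J(\eta)=\int_0^\infty e^{-\rho t}\Lambda(\eta(t))\,dt .$$
The function $\Lambda$ is continuous, and $\Lambda(y)+\rho|y|$ is nondecreasing. Lemma 3.1 gives
$$c-\rho|y|\le\Lambda(y)\le c+q(R-|y|),\tag{1}$$
$$\Lambda(y)=\Delta(y_2)-b_1(y_1-y_2)\big(\rho-\lambda G(y_2)\big)\quad\text{if }y_1\ge y_2 .\tag{2}$$

**Lemma 3.2.** *We have $F(y)=\max_{\eta\in\mathcal P(y)}J(\eta)$. For every strategy,*
$$v(y)-v_L(y)=E\sum_{n\ge0}I_{\{\tau_n<\hat\tau\}}e^{-q\tau_n}\big(F(Y_n)-J(\eta^n)\big).\tag{3}$$

**Proof.** Along $\eta$, the dividends paid before time $t$ equal $|y|+ct-|\eta(t)|$. After an integration by parts, the expectation in Lemma 3.1(d) equals $|y|+J(\eta)$. Hence $F=\sup J$.

By Helly's theorem, any sequence of paths with convergent starting points has a subsequence converging a.e. to a path from the limit point. Along it $J$ converges, by (1) and dominated convergence. So the supremum is attained.

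Now apply the same one-step computation after each claim and sum. The remainder is at most $E\,e^{-q\tau_n}(|y|+c\tau_n+c/q)$, which tends to zero. This gives (3). $\Box$

We call a maximizer of $J$ an *optimal path*. By (3), a strategy is optimal exactly when, almost surely, it uses only optimal paths. Concatenating paths shows that for $\eta\in\mathcal P(y)$ and $t>0$,
$$J(\eta)\le\int_0^te^{-\rho s}\Lambda(\eta(s))\,ds+e^{-\rho t}F(\eta(t))\le F(y).\tag{4}$$
Constant paths show that $\Lambda\le\rho F$. Let $\mathcal A=\{\Lambda=\rho F\}$. This is the set where it is optimal for both branches to pay out their premiums.

**Lemma 3.3.** *Let $\eta$ be an optimal path from $y$. Then $\eta_1\le\eta_2$. The function*
$$F(\eta(t))=\int_0^\infty e^{-\rho s}\Lambda(\eta(t+s))\,ds\tag{5}$$
*is nondecreasing and tends to $F(y)$ as $t\downarrow0$.*

**Proof.** Since $p_1\ge p_2$, the path $(\eta_1\wedge\eta_2,\eta_2)$ belongs to $\mathcal P(y)$. By (2) and left-continuity, it is strictly better than $\eta$ unless $\eta_1\le\eta_2$. Equality in (4) gives (5) and the limit. The derivative of (5) is $(\rho F-\Lambda)(\eta(t))\ge0$. $\Box$

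**Proposition 3.4.** *The functions $F$, $v$ and $\Lambda$ are supermodular; that is, $F(y)+F(y')\le F(y\wedge y')+F(y\vee y')$, and likewise for the others. For $z<z'\le s<s'$,*
$$\Lambda(z',s')-\Lambda(z,s')\ge\Lambda(z',s)-\Lambda(z,s)+\lambda b_2(s'-s)\big(G(z')-G(z)\big).\tag{6}$$

**Proof.** Call $F(y)+F(y')-F(y\wedge y')-F(y\vee y')$ the defect of $F$, and let $D\in[0,\infty)$ be its supremum.

The defect of $v$ is at most $D$ on all of $\mathbf R^2$. Inside the quadrant it equals that of $F$. If $y$ lies outside, so does $y\wedge y'$, and the defect is $v(y')-v(y\vee y')\le0$. Hence the defect of $\Lambda$ is at most $\lambda D$.

Take optimal paths $\eta$ from $y$ and $\eta'$ from $y'$. Then $\eta\wedge\eta'\in\mathcal P(y\wedge y')$ and $\eta\vee\eta'\in\mathcal P(y\vee y')$, so the defect of $F$ is at most $\lambda D/\rho$. Since $\lambda<\rho$, we get $D=0$.

In (6), every claim size contributes a nonnegative mixed difference of $v$. A claim $u\in(z,z']$ contributes $v(z'-u,s'-u)-v(z'-u,s-u)\ge b_2(s'-s)$. $\Box$

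## 4 Optimal strategy

### 4.1 Monotone paths

**Theorem 4.1.** *For each $y$ there is a least optimal path $\eta^y$. The strategy $\pi^G$ given by $\eta^n=\eta^{Y_n}$ is optimal. It is stationary, in the sense that $\eta^y(t+\cdot)=\eta^{\eta^y(t)}$. Moreover:*

(a) *$\eta^y$ is nondecreasing on $(0,\infty)$, so after the initial lump sum branch $i$ pays at a rate in $[0,c_i]$;*

(b) *$\eta^y$ stays in $\Omega\cap(D^2\cup\mathcal M)$ and converges to a point of $\mathcal A$;*

(c) *$\eta^y$ stops if it reaches $\mathcal A$, and at almost every earlier time at least one branch has dividend rate zero.*

**Proof.** By Proposition 3.4, the minimum of two optimal paths from $y$ is optimal. By Helly's theorem, some optimal path minimizes $\int e^{-\rho t}|\eta(t)|\,dt$. It lies below all the others. Its tail after time $t$ is the least optimal path from $\eta^y(t)$, since otherwise we could lower that tail.

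Limits of optimal paths are optimal, because $F$ is continuous. So $y\mapsto\int_0^t\eta_i^y$ is lower semicontinuous, and its left derivative in $t$, which is $\eta_i^y(t)$, is Borel in $(y,t)$. Thus $\pi^G$ is a strategy, and it is optimal by (3). Write $\eta=\eta^y$ from now on.

(a) Fix $t>0$. Put $h=t/n$, $z_0=y$, $z_k=\eta(kh)$ and $m_k=z_0\wedge\dots\wedge z_k$. Supermodularity and monotonicity give
$$F(m_k)-F(m_{k+1})\le F(z_k\vee z_{k+1})-F(z_{k+1}).$$
Apply (4) to the optimal path $\eta(kh+\cdot)$ from $z_k$ and to its competitor $\eta(kh+\cdot)\vee z_k$. This bounds the right side by
$$e^{\rho h}\int_{kh}^{(k+1)h}\big|\Lambda(\eta(s))-\Lambda(\eta(s)\vee z_k)\big|\,ds .$$
The sum of these bounds over $k<n$ tends to zero as $n\to\infty$, by left-continuity and bounded convergence. Since $m_n\le y\wedge\eta(t)\le y$, we obtain $F(y\wedge\eta(t))=F(y)$.

An optimal path from $y\wedge\eta(t)$ is therefore optimal from $y$. Minimality gives $\eta(0+)\le\eta(t)$. By stationarity, $\eta(s+)\le\eta(t)$ whenever $s<t$, and (a) follows by left-continuity.

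(b) By (a), (1) and (5),
$$c\le\rho F(\eta(t))\le c+q(R-|\eta(t)|).$$
So $\eta$ stays in $\Omega$ and converges. Letting $t\to\infty$ in (5) shows that the limit is in $\mathcal A$. The inequality $\eta_1\le\eta_2$ is in Lemma 3.3.

(c) At a point of $\mathcal A$ the constant path is optimal. By minimality and (a), $\eta$ stays there.

Now suppose that $\gamma=(\rho F-\Lambda)(\eta(t))>0$ and that $\eta_i'(t)<p_i$ for both $i$. There is $\epsilon>0$ such that $\eta(t+(1+\epsilon)h)\le\eta(t)+(p_1,p_2)h$ for small $h$. The function $\phi=F\circ\eta$ has $\phi'(t)=\gamma$. Paying nothing for a time $h$ gives, by (4),
$$\phi(t)\ge h\Lambda(\eta(t))+e^{-\rho h}\phi(t+(1+\epsilon)h)+o(h)=\phi(t)+\epsilon\gamma h+o(h),$$
a contradiction. $\Box$

We shall also need to vary the claim distribution.

**Lemma 4.2.** *There is a constant $C$, independent of the distributions, with the following property. If $0<\delta\le1$ and $\hat G(u+\delta)\ge G(u)-\delta$ for $0\le u\le R$, then the corresponding functions satisfy $\hat F\ge F-C\delta$.*

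**Proof.** Let $D=\sup(F-\hat F)^+$. For $z\in\Omega$, the function $\varphi(u)=v(z-u\mathbf 1)$ is nonincreasing on $[0,\infty)$, is at most $\bar v$, and vanishes for $u>R$. Integrating over its level sets,
$$\int\hat v(z+\delta\mathbf 1-u\mathbf 1)\,d\hat G(u)\ge\int\varphi((u-\delta)^+)\,d\hat G(u)-D\ge\int\varphi\,dG-\delta\bar v-D .$$
Hence $\hat\Lambda(z+\delta\mathbf 1)\ge\Lambda(z)-(\rho+\lambda\bar v)\delta-\lambda D$.

Let $h=\delta/p_2$, and let $\eta^y$ be the least optimal path for $G$. Under $\hat G$, use the path equal to $\eta^y(0+)+p_2t\mathbf 1$ for $t\le h$ and to $\eta^y(t-h)+\delta\mathbf 1$ afterwards. On the first piece $\hat\Lambda\ge-\rho(R+1)$. Therefore
$$\hat F(y)\ge-\rho(R+1)h+e^{-\rho h}F(y)-\frac{(\rho+\lambda\bar v)\delta+\lambda D}{\rho}.$$
Since $F\le c/q$, this gives $D\le C'\delta+\lambda D/\rho$ with $C'$ independent of the distributions. Take $C=\rho C'/q$. $\Box$

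### 4.2 A family of claim distributions

For the rest of Section 4, let $p_1>p_2$. Put
$$\theta=\min\Big\{1,\frac{p_2\min(b_1,b_2)}{2\lambda\bar v}\Big\},\qquad M=\frac{2\rho}{\lambda K}.$$
Let $(0,a_0]$ be the set of $a>0$ satisfying
$$a\le R,\qquad Ma\le\theta,\qquad \rho a\le p_2/4,$$
$$e^{-\rho a/p_2}(c-\rho a+\lambda\theta K)\ge c+\lambda\bar vMa+2\rho a .\tag{7}$$
These conditions hold for small $a$. Replacing $(\lambda,q)$ by $(\lambda/k,q/k)$ leaves $\theta$ unchanged and multiplies $a_0$ by $k$. Also, $\theta=1$ whenever $\lambda/q$ is small enough.

Fix $0<\ell<a\le a_0$. For a measurable $g:(0,\ell)\to[0,M]$, let $G_g$ be the distribution with density

- $g$ on $(0,\ell)$;
- $(\theta-\int_0^\ell g)/(a-\ell)$ on $(\ell,a)$, which is at least $M$;
- $1-\theta$ on $(R,R+1)$, and zero elsewhere.

The last group of claims does not contribute to $\Lambda$ on $\Omega$. In the next two lemmas, $G=G_g$.

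**Lemma 4.3.** (a) *For $0\le z\le s\le\ell$,*
$$\Lambda(z,s)=c-\rho b_2s+\int_0^z\big[\lambda v(0,s-u)g(u)-\rho b_1\big]du+H(z,s),\tag{8}$$
*where*
$$H(z,s)=\lambda\int_0^z\big[v(z-u,s-u)-v(0,s-u)\big]g(u)\,du .$$
*For $z\le z'\le s$, the increment $H(z',s)-H(z,s)$ is nondecreasing in $s$ and lies in $[0,\tfrac12\rho b_1(z'-z)]$.*

(b) *On $\Omega\cap\{y_1\le y_2\}$, the function $\Lambda$ is strictly decreasing in $y_2$.*

(c) *The function $\Delta$ is strictly increasing on $[\ell,a]$ and strictly decreasing on $[a,R]$. Outside $\Omega$ we have $\Lambda<c<\Delta(a)$.*

**Proof.** By the choice of $\theta$, the product of $\lambda\theta$ and the Lipschitz constant of $v$ on $\Omega$ is at most $\frac12\rho\min(b_1,b_2)$.

Formula (8) is a rearrangement of the definition of $\Lambda$. The increment of $H$ equals
$$\lambda\int_0^{z'}\big[v(z'-u,s-u)-v((z-u)^+,s-u)\big]g(u)\,du .$$
The Lipschitz bound and supermodularity give (a).

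The same bound shows that the slope of $\Lambda$ in (b) is at most $-\rho b_2/2$, and that the slope of $\Delta$ on $[a,R]$ is at most $-\rho/2$. On $[\ell,a]$ the slope of $\Delta$ is at least $-\rho+\lambda KM=\rho$. Finally, $\Delta(a)\ge c-\rho a+\lambda\theta K>c$ by (7), and $\Lambda<c$ outside $\Omega$ by (1). $\Box$

The next lemma shows that the second branch should not pay below level $\ell$.

**Lemma 4.4.** *Let $y_2<\ell$, $s(t)=y_2+p_2t$ and $T=(\ell-y_2)/p_2$. Then $F(y)<F(\ell\mathbf 1)$. Every $\eta\in\mathcal P(y)$ satisfies*
$$J(\eta)\le\int_0^Te^{-\rho t}\Lambda\big(\eta_1(t)\wedge s(t),s(t)\big)\,dt+e^{-\rho T}F(\ell\mathbf 1),\tag{9}$$
*with strict inequality unless $\eta_2=s$ on $(0,T]$.*

**Proof.** On $[0,\ell]^2$ we have $\Lambda\le c+\lambda\bar vMa$. Along the path $\min(\ell+p_2t,a)\mathbf 1$ we have $\Lambda\ge0$, so $\rho F(\ell\mathbf 1)\ge e^{-\rho a/p_2}\Delta(a)$. By (7),
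$$\Lambda\le\rho F(\ell\mathbf 1)-2\rho a\quad\text{on }[0,\ell]^2 .$$
For $0<h\le\ell$, an optimal path from $(\ell-h)\mathbf 1$ stays in this square until time $h/p_2$, by Lemma 3.3. So (4) and Lemma 3.1(c) give, for every $z$ with $z_2=\ell-h$,
$$F(z)\le F((\ell-h)\mathbf 1)\le F(\ell\mathbf 1)-2e^{-1/4}\rho ah/p_2 .\tag{10}$$
This proves the first assertion.

For (9), put $h=\ell-\eta_2(T)$, so that $0\le s-\eta_2\le h$ on $(0,T]$. By (2) and the monotonicity of $\Lambda(y)+\rho|y|$,
$$\Lambda(\eta)\le\Lambda(\eta_1\wedge s,\eta_2)\le\Lambda(\eta_1\wedge s,s)+\rho h .$$
Insert this and (10) into (4). The difference between $J(\eta)$ and the right side of (9) is at most $(1-2e^{-1/2})\rho ah/p_2$. This is negative if $h>0$. $\Box$

### 4.3 Every curve is optimal for some claim distribution

A *curve of height $a$* is a nondecreasing, $r$-Lipschitz function $\beta:[0,a]\to[0,a]$ such that $\beta(s)\le s$, with equality on $[\ell,a]$ for some $\ell\in(0,a)$.

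In the *$\beta$-strategy*, the second branch pays everything above $a$, and the first pays everything above $\beta$ of the second surplus. Its path from $y$ is
$$\zeta_2(t)=\min(y_2+p_2t,a),\qquad \zeta_1(t)=\min\big(y_1+p_1t,\beta(\zeta_2(t))\big).$$

**Theorem 4.5.** *Let $p_1>p_2$ and $\lambda,q>0$. For every curve $\beta$ of height $a\le a_0$ there is a claim distribution, with bounded density and bounded support, for which the $\beta$-strategy is the unique optimal strategy from every initial surplus in $\mathcal M\cup D^1$. If $\theta=1$, the claims are at most $a$ and both branches satisfy the net profit condition.*

Uniqueness is understood almost surely and up to ruin.

**Proof.** *Step 1: the density.* We find a positive $g$ such that, under $G_g$,
$$\Lambda(z,s)\le\Lambda(\beta(s),s)\qquad\text{for }0\le z\le s\le\ell .\tag{11}$$
Let $\mathcal K$ be the set of $g\in L^2(0,\ell)$ with $\rho b_1/(2\lambda\bar v)\le g\le M$. It is convex, and compact and metrizable in the weak topology. Let $v_g$ and $H_g$ correspond to $G_g$. For $g,\tilde g\in\mathcal K$, put
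$$\Phi_{g,\tilde g}(z,s)=\int_0^z\big[\lambda v_g(0,s-u)\tilde g(u)-\rho b_1\big]du+H_g(z,s).$$
Let $\mathcal T(g)$ be the set of $\tilde g\in\mathcal K$ such that, for every $s\le\ell$, the point $\beta(s)$ maximizes $\Phi_{g,\tilde g}(\cdot,s)$ on $[0,s]$. This set is convex, since $\Phi$ is affine in $\tilde g$.

If $g_n\to g$ weakly, then $G_{g_n}\to G_g$ uniformly. By Lemma 4.2, $v_{g_n}\to v_g$ uniformly. If also $\tilde g_n\to\tilde g$ weakly, then $\Phi_{g_n,\tilde g_n}\to\Phi_{g,\tilde g}$ pointwise. So $\mathcal T$ has a closed graph.

To see that $\mathcal T(g)$ is nonempty, define for $0<z<\ell$
$$\alpha(z)=\min\{s:\beta(s)\ge z\}\in[z,\ell],$$
$$j(z)=\limsup_{k\to\infty}k\big[H_g(z,\alpha(z))-H_g(z-1/k,\alpha(z))\big],$$
$$\tilde g(z)=\frac{\rho b_1-j(z)}{\lambda v_g(0,\alpha(z)-z)} .$$
By Lemma 4.3(a), $0\le j\le\rho b_1/2$. Since $K\le v_g\le\bar v$ on $\Omega$, we have $\tilde g\in\mathcal K$.

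For fixed $s$, the function $\Phi_{g,\tilde g}(\cdot,s)$ is Lipschitz, with a.e. derivative
$$\lambda\tilde g(z)\big[v_g(0,s-z)-v_g(0,\alpha(z)-z)\big]+\big[\partial_zH_g(z,s)-j(z)\big].$$
If $z<\beta(s)$, then $\alpha(z)\le s$. Both brackets are then nonnegative, by the monotonicity of $v_g$ and Lemma 4.3(a). If $z>\beta(s)$, then $\alpha(z)>s$ and both are nonpositive. Hence $\tilde g\in\mathcal T(g)$.

By the Kakutani–Fan–Glicksberg theorem [9], a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if its graph is closed and its values are nonempty and convex. Take $g\in\mathcal T(g)$. By (8), it satisfies (11). From now on $G=G_g$.

*Step 2: for $s<\ell$, the function $\Lambda(\cdot,s)$ is strictly increasing on $[0,\beta(s)]$ and strictly decreasing on $[\beta(s),s]$.*

If $z<z'<\beta(s)$, write $z'=\beta(s')$ with $s'<s$. Since $g>0$, (6) and (11) give
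$$\Lambda(z',s)-\Lambda(z,s)>\Lambda(z',s')-\Lambda(z,s')\ge0 .$$
If $\beta(s)<z<z'\le s$, write $z=\beta(s')$ with $s<s'\le\ell$. Then
$$\Lambda(z',s)-\Lambda(z,s)<\Lambda(z',s')-\Lambda(z,s')\le0 .$$
Continuity covers the endpoint $\beta(s)$.

*Step 3: if $y_1\ge y_2\ge\ell$, then $\zeta$ is the only optimal path.*

Here $\zeta=m\mathbf 1$, where $m(t)=\min(y_2+p_2t,a)>\ell$. Let $\eta$ be optimal. By Lemma 3.3, $F(\eta(t))\ge F(\ell\mathbf 1)$, so $\eta_2\ge\ell$ by Lemma 4.4. Also $\eta_1\le\eta_2\le y_2+p_2t$. At each time, Lemma 4.3 and (11) leave three cases.

- If $\eta\notin\Omega$, then $\eta_2>R\ge a$. So $m=a$ and $\Lambda(\eta)<\Delta(m)$.
- If $\eta\in\Omega$ and $\eta_1<\ell$, then $\Lambda(\eta)\le\Lambda(\eta_1,\ell)\le\Delta(\ell)<\Delta(m)$.
- If $\eta\in\Omega$ and $\eta_1\ge\ell$, then $\Lambda(\eta)\le\Delta(\eta_1)\le\Delta(m)$, with equality throughout only if $\eta=m\mathbf 1$.

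Hence $\eta=\zeta$.

*Step 4: the same holds for $y$ in*
$$\mathcal Q=\{y\in\mathbf R_+^2:\ y_2<\ell,\ \ell-y_1\le r(\ell-y_2)\}.$$
With $s$ and $T$ as in Lemma 4.4, the definition of $\mathcal Q$ gives $\zeta(T)=\ell\mathbf 1$. By Step 2, for $t<T$ the point $\zeta_1(t)$ is the unique maximizer of $\Lambda(\cdot,s(t))$ on $[0,(y_1+p_1t)\wedge s(t)]$. By Step 3, $\zeta$ is optimal after $T$. So $\zeta$ attains the largest possible value of the right side of (9), and it is optimal.

Any optimal $\eta$ must then have $\eta_2=s$ and $\eta_1\wedge s=\zeta_1$ on $(0,T]$. Since $\eta_1\le\eta_2$, it equals $\zeta$ there. Step 3 gives equality after $T$.

*Step 5: conclusion.* Steps 3 and 4 cover all of $\mathcal Q\cup\mathcal M\cup D^1$. From this set, $\zeta$ stays in $\mathcal Q\cup\mathcal M$, because $\ell-\beta(s)\le r(\ell-s)$ for $s\le\ell$. Since $r>1$, a claim that does not cause ruin keeps the surplus in $\mathcal Q\cup\mathcal M$. Optimality and uniqueness follow from (3), by induction on the claims.

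If $\theta=1$, then $U_1\le a$ and $\lambda EU_1\le\rho a<p_2<p_1$. $\Box$

**Remark 4.6.** For every $G_g$, the barrier at $a$ solves both the auxiliary and the merged problem. Indeed, let $W$ be the value function of either one, with $p=p_2$ or $p=c$ respectively. The strategies used for Lemma 3.1 show that $W(s)-s$ is nondecreasing, lies in $[K,c/q]$, and that $W(s+h)\le e^{\rho h/p}W(s)$. As in Lemma 3.2, $W(s)-s$ is the maximal discounted integral of
$$c-\rho z+\lambda\int_0^zW(z-u)\,dG(u)$$
over scalar paths of slope at most $p$. Since $p\ge p_2$, the proofs of Lemma 4.3(c), Lemma 4.4 and Step 3 apply with the first coordinate deleted. They give the optimal path $\min(s+pt,a)$.

Let $\kappa=c_1-(b_1/b_2)c_2$. The inequality $L_1(t)\ge\kappa t$ below expresses the constraint from [4] that the surplus stays out of $D^1$.

**Corollary 4.7.** *Fix $b_i,c_i$ with $p_1>p_2$, and $T>0$. For $f:[0,T]\to\mathbf R$, the following are equivalent.*

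(a) *For some $\lambda$, $q$ and $G$, the optimal strategy from zero surplus is unique and has $L_1(t)=f(t)$ for $t\le T\wedge\tau_1$.*

(b) *The function $f$ is absolutely continuous, $f(0)=0$, $0\le f'\le c_1$ a.e., and $f(t)\ge\kappa t$.*

*In (a), the net profit condition can also be required of both branches.*

**Proof.** Under (a), the optimal strategy is $\pi^G$, so $f(t)=b_1(p_1t-\eta_1(t))$, where $\eta$ is the least optimal path from the origin. Theorem 4.1 gives (b).

Under (b), put $\beta(p_2t)=p_1t-f(t)/b_1$ for $t\le T$. Continue $\beta$ with slope $r$ until it meets the diagonal, and then along the diagonal. This gives a curve of some height $a$. Choose $\lambda/q$ so that $\theta=1$, scale $(\lambda,q)$ down until $a\le a_0$, and apply Theorem 4.5. $\Box$

## 5 Approximation by finitely many strategies

Fix $b_i$, $c_i$, $\lambda$ and $q$. Let $N(\varepsilon)$ be the least size of a set of strategies that contains, for every $G$, a strategy $L$ with
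$$V_L(0,0)\ge V(0,0)-\varepsilon .$$
The strategies may depend on the whole claim history. Thus $\log_2N(\varepsilon)$ is the number of bits needed to specify an $\varepsilon$-optimal strategy, under the best possible encoding.

**Theorem 5.1.** (a) *If $p_1=p_2$, then $N(\varepsilon)\le2+R\rho/(q\varepsilon)$.*

(b) *If $p_1>p_2$, there are $C_1,C_2>0$ such that, for all small $\varepsilon$,*
$$e^{C_1/\varepsilon}\le N(\varepsilon)\le e^{C_2/\varepsilon}.$$
*The lower bound already holds for a class of distributions with uniformly bounded densities and supports, in which one fixed barrier solves both one-dimensional problems.*

**Proof of (a).** Here $p_1=p_2=c$. Lemma 3.3 applies with either labelling, so optimal paths lie on $\mathcal M$. By Theorem 4.1, the least one from the origin is $\min(ct,a)\mathbf 1$ for some $a\le R$. By stationarity, the barrier at $a$ is optimal from zero.

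Round $a$ up to a multiple $a'$ of $q\varepsilon/\rho$, and put $h=(a'-a)/c$. If no claim occurs before $h$, the barrier at $a'$ then pays at least what the barrier at $a$ pays from zero. Its value is therefore at least
$$e^{-\rho h}V(0,0)\ge V(0,0)-\rho hc/q\ge V(0,0)-\varepsilon .$$
At most $2+R\rho/(q\varepsilon)$ values of $a'$ are needed.

**Proof of the upper bound in (b).** Let $\delta\le1/2$ and $n=\lceil R/\delta\rceil$. Given $G$, let $\hat G$ be the piecewise linear distribution function with $\hat G(0)=0$, $\hat G((n+2)\delta)=1$ and
$$\hat G((k+1)\delta)=\delta\lfloor G(k\delta)/\delta\rfloor,\qquad 0\le k\le n .$$
Counting monotone sequences, there are at most $2^{n+1+1/\delta}$ such functions. On $[0,R]$ we have $\hat G\le G$ and $\hat G(u+2\delta)\ge G(u)-\delta$. So $\hat v\ge v-2C\delta$ by Lemma 4.2.

Now use $\pi^{\hat G}$ when the true distribution is $G$. Its paths lie in $\Omega$. For $z\in\Omega$, the function $u\mapsto\hat v(z-u\mathbf 1)$ is nonincreasing and vanishes beyond $R$, so its integral under $G$ is at least its integral under $\hat G$. The summation used for (3), applied to $\hat v$, shows that this strategy earns at least $\hat v$. Take $\delta=\varepsilon/(2C)$.

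**Proof of the lower bound in (b).** Put
$$a=a_0,\qquad \ell=a/2,\qquad T=\ell/p_2,\qquad \sigma=1-1/r .$$
For an integer $n\ge1$, let $\delta=\ell/(2n)$ and $w=\rho b_1\delta^2/p_2$. Divide $[0,\ell)$ into the blocks $I_k=[2k\delta,(2k+2)\delta)$, $0\le k<n$, and let $B_k$ be the first half of $I_k$.

For $\omega\in\{-1,1\}^n$, call $B_k$ a *gap* if $\omega_k=1$. Let $g_\omega$ equal $0$ on the gaps and $M$ elsewhere. The distributions $G_{g_\omega}$ have the properties stated in the theorem, by construction and Remark 4.6. We mark the corresponding functions with the index $\omega$, and compare all paths with the benchmark
$$J_\omega^*=\int_0^Te^{-\rho t}\Delta_\omega(p_2t)\,dt+e^{-\rho T}F_\omega(\ell\mathbf 1).$$

*The gain available when $\omega$ is known.* Let the second coordinate be $s=p_2t$. Let the first coordinate equal $s$ outside the gaps, and
$$z=\max\{u,\ u+\delta-r(u+\delta-s)\}$$
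on a gap $[u,u+\delta)$. Continue optimally after time $T$. This is a path from the origin.

On each gap the lag $s-z$ is a tent of height $\sigma\delta$, so its integral in $s$ is $\sigma\delta^2/2$. By Lemma 4.3(a),
$$\Lambda_\omega(z,s)-\Delta_\omega(s)\ge\tfrac12\rho b_1(s-z)$$
there. Each gap therefore gains at least $e^{-1/4}\sigma w/4\ge3\sigma w/16$. If there are at least $n/2$ gaps,
$$F_\omega(0)\ge J_\omega^*+3\sigma nw/32 .\tag{12}$$

*The gain of a fixed path.* Let $\chi=1$ on the gaps and $\chi=-1$ elsewhere. Off the gaps, the integrand in (8) is at least $\lambda KM-\rho b_1\ge\rho b_1$. Since $H$ is nondecreasing in $z$, for $s\in I_k$ and $0\le z\le s$ we get
$$\Lambda_\omega(z,s)-\Delta_\omega(s)\le\rho b_1\int_z^s\chi\le\rho b_1\,\omega_k\operatorname{Leb}([z,s]\cap B_k).$$
For the last inequality, note that $[z,s]$ meets each earlier block in a terminal segment, over which the integral of $\chi$ is nonpositive.

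By (9), every $\eta\in\mathcal P(0)$ satisfies
$$J_\omega(\eta)\le J_\omega^*+\sum_k\omega_kd_k,\tag{13}$$
where
$$d_k=\rho b_1\int_{\{p_2t\in I_k\}}e^{-\rho t}\operatorname{Leb}\big([\eta_1(t)\wedge p_2t,\,p_2t]\cap B_k\big)\,dt\in[0,2w].$$
The numbers $d_k$ do not depend on $\omega$.

*Counting.* Take
$$n=\Big\lfloor\frac{\sigma\rho b_1\ell^2}{128\,p_2\varepsilon}\Big\rfloor,$$
so that $\varepsilon\le\sigma nw/32$. A given strategy uses the same path $\eta$ before the first claim for every $\omega$. By (3), its loss is at least $F_\omega(0)-J_\omega(\eta)$. If it is $\varepsilon$-optimal for an $\omega$ with at least $n/2$ gaps, then (12) and (13) force
$$\sum_k\omega_kd_k\ge\sigma nw/16 .$$
For independent uniform signs, Hoeffding's inequality [12] states that $P(\sum\omega_kd_k\ge t)\le\exp(-t^2/(2\sum d_k^2))$. So the last inequality holds for at most a fraction $e^{-\sigma^2n/2048}$ of all $\omega$. At least half of all $\omega$ have $n/2$ gaps or more. Hence
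$$N(\varepsilon)\ge\tfrac12e^{\sigma^2n/2048}.\qquad\Box$$

**Remark 5.2.** Randomized strategies obey the same lower bound, since (13) can be averaged. The theorem also excludes any family with finitely many bounded real parameters that contains an optimal strategy for every $G_{g_\omega}$, if its values are Hölder continuous in the parameters uniformly over these distributions. A grid on the parameters would give a set of strategies of size polynomial in $1/\varepsilon$.

## 6 Examples

We take $p_1>p_2$ and $\sigma=1-p_2/p_1$, and $0<\ell<a\le a_0$ in the first two examples.

### 6.1 Example 1

Let $\beta(s)=s$ on $[0,a]$. Theorem 4.5 gives a distribution for which it is optimal to remain on $\mathcal M$, with the positive barrier $a$, from every point of $\mathcal M$. It is shown in [4, Section 4.4] that strategies of this kind fail at some points of $D^2$. The opening discussion of [4, Section 6] asserts that they also fail at some points of $\mathcal M$. The example shows that this stronger statement does not hold for every claim distribution.

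### 6.2 Example 2

Let $E\subset[0,a]$ be any closed set containing $0$ and $[\ell,a]$, and put
$$\beta(s)=s-\sigma\operatorname{dist}(s,E).$$
The slopes lie in $[1-\sigma,1+\sigma]\subset[0,r]$, so $\beta$ is a curve. For the resulting distribution, the optimal path from the origin is on $\mathcal M$ exactly when its second coordinate belongs to $E$. If $E$ is the union of a Cantor set and $[\ell,a]$, the path leaves and rejoins $\mathcal M$ infinitely often before it stops.

### 6.3 Example 3

Fix $T>0$. Let $S\subset[\sigma T,T]$ be a measurable set that meets every subinterval in positive but not full measure, and put
$$f(t)=c_1\operatorname{Leb}\big(([0,\sigma T]\cup S)\cap[0,t]\big).$$
Since $\kappa=\sigma c_1$, this function satisfies Corollary 4.7(b). In the resulting model, the unique optimal strategy has the first branch pay its whole premium at the times in $S$, and nothing at the other times in $[\sigma T,T]$, until the first claim. Both actions occur in every subinterval. By Remark 4.6, the merged company facing the same claims uses a single barrier.
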